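# A Short Proof of Tyndall's Duality Theorem for a Class of Continuous Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ and $C$ be real $M\times N$ matrices, and let $a$ and $c$ be continuous vector functions on $[0,T]$. The primal problem is to maximize $\int_0^T z\cdot a$ subject to $Bz(t)\le c(t)+\int_0^t Cz(s)\,ds$. The dual problem is to minimize $\int_0^T w\cdot c$ subject to $w(t)B\ge a(t)+\int_t^T w(s)C\,ds$. The unknowns are bounded, measurable and non-negative, and the constraints must hold at every $t$.

Tyndall proved that both problems have solutions, with equal values, provided that $B$, $C$ and $c(t)$ are non-negative and that $Bx\le0$, $x\ge0$ imply $x=0$. We give a short, self-contained proof based on the contraction principle in $L^2$. It uses no discretization, no compactness, and no duality, separation or minimax theorem.

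## Table of Contents

1. Preface
2. Statement of the Duality Theorem
3. Economic Motivation
4. On Earlier Proofs of the Duality Theorem
5. A Property of Duality
6. The Main Lemma
7. Ceilings for the Primal and Dual Problems
8. Proof of the Duality Theorem
9. A Related Result
10. Bibliography

## 1. PREFACE

This paper gives a simpler proof of Tyndall's duality theorem [1, Theorem 1], under its original hypotheses and with its full conclusion. The problems and the theorem are set out in Section 2.

We place an exponential ceiling on each primal and each dual variable, and find an equilibrium subject to these ceilings. A single chain of implications, applied at each instant separately, then shows that this equilibrium solves both original problems. Section 3 explains the idea in economic terms, and Section 4 compares it with earlier work.

The whole proof is in Sections 5–8. Section 5 reduces the theorem to the equilibrium conditions. Section 6 proves the main lemma, which supplies an equilibrium under arbitrary ceilings. Section 7 chooses the ceilings, and Section 8 finishes the argument. We take for granted only the Schwarz inequality, Fubini's theorem, the completeness of $L^2$, and the fact that a contraction of a non-empty complete metric space has a fixed point. Section 9 carries the proof over to a class of time-dependent matrices.

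## 2. STATEMENT OF THE DUALITY THEOREM

Write $E^N$ for real euclidean $N$-space. Subscripts $i,j,k$ denote components, and inequalities between vectors are read componentwise. Fix $T>0$, real $M\times N$ matrices $B$ and $C$, and continuous maps $a:[0,T]\to E^N$ and $c:[0,T]\to E^M$.

Let $Z$ consist of the bounded measurable $z:[0,T]\to E^N$ with

$$z(t)\ge0,\qquad Bz(t)\le c(t)+\int_0^t Cz(s)\,ds\qquad\text{for every }t\in[0,T].$$

Let $W$ consist of the bounded measurable $w:[0,T]\to E^M$ with

$$w(t)\ge0,\qquad w(t)B\ge a(t)+\int_t^T w(s)C\,ds\qquad\text{for every }t\in[0,T].$$

Members of $Z$ and $W$ are called *feasible*.

**PRIMAL PROBLEM.** Maximize $\int_0^T z(t)\cdot a(t)\,dt$ over $z\in Z$.

**DUAL PROBLEM.** Minimize $\int_0^T w(t)\cdot c(t)\,dt$ over $w\in W$.

**THEOREM 1** (Tyndall).

*Hypothesis:*

I. $\{x\in E^N: Bx\le0,\ x\ge0\}=\{0\}$.

II. All entries of $B$, of $C$, and of $c(t)$ for $0\le t\le T$ are non-negative.

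*Conclusion:* Each problem has an optimal solution. Moreover, $z\in Z$ and $w\in W$ are both optimal exactly when

$$\int_0^T z(t)\cdot a(t)\,dt=\int_0^T w(t)\cdot c(t)\,dt.$$

We shall use Hypothesis I only through the following consequence, obtained by taking $x$ to be a coordinate vector:

$$\text{for each } j \text{ there is an } i \text{ with } B_{ij}>0. \tag{2.1}$$

## 3. ECONOMIC MOTIVATION

These problems come from Bellman's bottleneck models [2]. Think of $z_j$ as the level of activity $j$ and of $w_i$ as the price of resource $i$. Activity $j$ uses resource $i$ when $B_{ij}>0$.

Suppose that levels and prices have very high ceilings and obey two rules.

- A profitable activity runs at its ceiling, and a losing activity shuts down.
- A resource in shortage is priced at its ceiling, and a resource in surplus is free.

Then no resource can be in shortage, because its price would shut down every activity that uses it. Nor can any activity be profitable, because running at its ceiling it would cause a shortage. The absence of shortages is primal feasibility, and the absence of profits is dual feasibility. What remains of the two rules is the usual condition for optimality.

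Sections 5–8 make this reasoning exact. The device of bounding an economy, and then showing that the bounds do no harm, is familiar from Arrow and Debreu [3].

## 4. ON EARLIER PROOFS OF THE DUALITY THEOREM

Tyndall [1] divides $[0,T]$ into $n$ parts and applies finite linear programming duality. He then bounds the primal and the dual solutions uniformly in $n$ by separate arguments, extracts weak\* limits, controls the discretization errors, and repairs the limits on a null set.

Levinson [4] shortened this scheme and admitted time-dependent matrices, and Grinold [5] weakened the hypotheses. Wu [6] gives a detailed treatment for piecewise continuous data, which again uses discretization, Gronwall's inequality and weak compactness. Schechter [7] and Shapiro [8] approach such problems through general duality theory in function spaces. That route rests on a separation theorem, and a closedness or stability condition must then be verified. (For [4], [5], [7] and [8] we rely on recollection and summaries, not on a line-by-line comparison.)

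None of these tools is needed below. One sequence of pairs, convergent in norm, yields the primal solution, the dual solution and the equality of their values together.

Several ingredients are borrowed. Joining a program and its dual in one skew-symmetric system goes back to Dantzig [9]; see Adler and von Stengel [10] for finite versions with an added bound, and Dimou [11] for the relation between games and conic programs. The other sources are named where they are used. The contribution claimed here is the step of imposing both ceilings in advance and recovering both feasibilities from the chain (8.2). We know of no earlier use of this step for these problems.

## 5. A PROPERTY OF DUALITY

The material of this section is standard [1], [2]. Let $L^2_d$ be the Hilbert space of square-integrable maps $[0,T]\to E^d$, with $\langle u,v\rangle=\int_0^T u\cdot v$. For $z\in L^2_N$ and $w\in L^2_M$ put

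$$\ell z(t)=Bz(t)-\int_0^t Cz(s)\,ds,\qquad \ell^*w(t)=w(t)B-\int_t^T w(s)C\,ds.$$

These linear operators are bounded, by the Schwarz inequality, and $\langle \ell z,w\rangle=\langle z,\ell^*w\rangle$, by Fubini's theorem. To a pair $(z,w)$ attach its *profit* $f$ and its *shortage* $g$:

$$f=a-\ell^*w,\qquad g=\ell z-c.$$

A pair of bounded, measurable, non-negative functions is feasible exactly when $f(t)\le0$ and $g(t)\le0$ for every $t$. For every pair,

$$\langle z,a\rangle-\langle w,c\rangle=\langle z,f\rangle+\langle w,g\rangle. \tag{5.1}$$

**LEMMA 1** (Equilibrium Conditions). *If some feasible pair satisfies $z\cdot f=w\cdot g=0$ almost everywhere, then the conclusion of Theorem 1 holds.*

**PROOF.** By (5.1), every feasible pair has $\langle z,a\rangle\le\langle w,c\rangle$, and for the given pair the two sides have a common value $V$. Comparing with the members of the given pair, we get

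$$\langle z,a\rangle\le V\le\langle w,c\rangle\qquad\text{for all } z\in Z,\ w\in W.$$

Thus $V$ is the attained optimum of both problems. The outer terms are equal exactly when both equal $V$. ∎

## 6. THE MAIN LEMMA

Let $h:[0,T]\to E^d$ be continuous with positive components, and let

$$K=\{u\in L^2_d:\ 0\le u\le h\ \text{almost everywhere}\}.$$

This set is non-empty, closed and bounded.

**DEFINITION.** A function $u\in K$ *responds to* $y\in L^2_d$ if, for every $k$ and almost every $t$,

$$y_k(t)>0\ \Rightarrow\ u_k(t)=h_k(t),\qquad y_k(t)<0\ \Rightarrow\ u_k(t)=0.$$

Define $P:L^2_d\to K$ by $(Pv)_k=\min\{h_k,\max\{0,v_k\}\}$. Then $\|Pv-Pv'\|\le\|v-v'\|$. Inspecting the three possible signs of $y_k(t)$ gives, for any $\tau>0$,

$$u\text{ responds to }y\iff u=P(u+\tau y), \tag{6.1}$$

and also

$$u\text{ responds to }y\ \Longrightarrow\ \langle u-v,y\rangle\ge0\ \text{ for all }v\in K. \tag{6.2}$$

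The next lemma is a special case of the existence theory for variational inequalities. We prove it in full, using the regularization and contraction of Lions and Stampacchia [12] and a convergence argument of Crandall and Pazy [13].

**LEMMA 2.** *Let $b\in L^2_d$, and let $S$ be a bounded linear operator on $L^2_d$ with $\langle Sv,v\rangle=0$ for all $v$. Then some $u\in K$ responds to $b+Su$.*

**PROOF.** Fix an integer $n\ge1$. Since $Sv$ is orthogonal to $v$,

$$\|v+\tau(Sv-v/n)\|^2\le\big[(1-\tau/n)^2+\tau^2\|S\|^2\big]\,\|v\|^2.$$

The bracket is less than $1$ for small $\tau>0$. For such a $\tau$, the map

$$u\mapsto P\big(u+\tau(b+Su-u/n)\big)$$

is a contraction of $K$. By (6.1), its fixed point $u^n$ responds to $y^n=b+Su^n-u^n/n$.

Let $m>n$. Two applications of (6.2) give $\langle u^n-u^m,\,y^n-y^m\rangle\ge0$. Here $b$ cancels and the term in $S$ vanishes. Multiplying what remains by $-2mn$, we obtain

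$$0\ge 2\langle u^n-u^m,\ mu^n-nu^m\rangle=(m+n)\|u^n-u^m\|^2-(m-n)\big(\|u^m\|^2-\|u^n\|^2\big).$$

Hence $\|u^m\|\ge\|u^n\|$, and

$$\|u^n-u^m\|^2\le\|u^m\|^2-\|u^n\|^2. \tag{6.3}$$

The numbers $\|u^n\|^2$ are non-decreasing and bounded, so they converge. By (6.3), the sequence $u^n$ is Cauchy, and it has a limit $u\in K$. Then $y^n\to b+Su$.

By (6.1) with $\tau=1$ we have $u^n=P(u^n+y^n)$. In the limit $u=P(u+b+Su)$, so $u$ responds to $b+Su$. ∎

## 7. CEILINGS FOR THE PRIMAL AND DUAL PROBLEMS

Assume Hypotheses I and II. Let $\beta$ be the least positive entry of $B$, and let $\gamma$ be the sum of the entries of $C$. Choose $\mu>0$ strictly greater than all the values $a_j(t)$ and $c_i(t)$. Put

$$p(t)=\frac{\mu}{\beta}\,e^{\gamma t/\beta},\qquad q(t)=p(T-t),$$

so that

$$\beta p(t)-\gamma\int_0^t p(s)\,ds=\mu=\beta q(t)-\gamma\int_t^T q(s)\,ds. \tag{7.1}$$

Apart from the constants, $q$ is the function at which Tyndall truncates dual solutions [1, Lemma 15], and $p$ corresponds to his primal bound [1, Lemma 14].

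**LEMMA 3.** *Let $z$ and $w$ be measurable, with $0\le z_j\le p$ and $0\le w_i\le q$ throughout $[0,T]$ for all $i,j$. Then, at every $t$:*

*(i) if $B_{ij}>0$ and $z_j(t)=p(t)$, then $g_i(t)>0$;*

*(ii) if $B_{ij}>0$ and $w_i(t)=q(t)$, then $f_j(t)<0$;*

*(iii) if $(Bz(t))_i=0$, then $g_i(t)\le0$.*

**PROOF.** We use Hypothesis II and (7.1). In case (i),

$$(\ell z)_i(t)\ge\beta p(t)-\gamma\int_0^t p(s)\,ds=\mu>c_i(t).$$

In case (ii),

$$(\ell^*w)_j(t)\ge\beta q(t)-\gamma\int_t^T q(s)\,ds=\mu>a_j(t).$$

In case (iii), $(\ell z)_i(t)\le0\le c_i(t)$. ∎

## 8. PROOF OF THE DUALITY THEOREM

Apply Lemma 2 to pairs $u=(z,w)\in L^2_{N+M}$, with ceiling $p$ on each $z_j$ and ceiling $q$ on each $w_i$. Take

$$b=(a,-c),\qquad S(z,w)=(-\ell^*w,\ \ell z).$$

Then $\langle Su,u\rangle=0$ because $\ell$ and $\ell^*$ are adjoint, and $b+Su=(f,g)$. We obtain measurable functions $z,w$ and a null set $D$ such that, at every $t\notin D$, we have $0\le z_j\le p$, $0\le w_i\le q$, and

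$$\begin{aligned}
f_j>0&\ \Rightarrow\ z_j=p, &\qquad f_j<0&\ \Rightarrow\ z_j=0,\\
g_i>0&\ \Rightarrow\ w_i=q, &\qquad g_i<0&\ \Rightarrow\ w_i=0.
\end{aligned} \tag{8.1}$$

On $D$ redefine $z(t)=0$ and $w(t)=(q(t),\dots,q(t))$; the same repair appears in [6]. No integral changes, so (8.1) still holds off $D$, and Lemma 3 now applies. At points of $D$ we have $g\le0$ by (iii), and $f\le0$ by (ii) and (2.1).

Now fix $t\notin D$. Whenever $B_{ij}>0$, alternate use of (8.1) and Lemma 3 gives

$$f_j>0\ \Rightarrow\ z_j=p\ \Rightarrow\ g_i>0\ \Rightarrow\ w_i=q\ \Rightarrow\ f_j<0\ \Rightarrow\ z_j=0. \tag{8.2}$$

Suppose that some $f_j>0$. By (2.1) there is an $i$ with $B_{ij}>0$, and (8.2) gives $f_j<0$, a contradiction.

Suppose that some $g_i>0$. Then (8.2) gives $z_j=0$ for every $j$ with $B_{ij}>0$. Hence $(Bz)_i=0$, and (iii) gives $g_i\le0$, again a contradiction.

Thus $f\le0$ and $g\le0$ at every point of $[0,T]$. The functions $z$ and $w$ are bounded and non-negative, so $z\in Z$ and $w\in W$. The right-hand column of (8.1) now gives $z\cdot f=w\cdot g=0$ off $D$. By Lemma 1, Theorem 1 is proved. ∎

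## 9. A RELATED RESULT

The continuity of $a$ and $c$ served only to make them bounded and measurable, and (8.2) concerns one instant at a time. The proof therefore covers time-dependent data under conditions like those of Levinson [4] and Grinold [5]. We claim no novelty for the statement.

**THEOREM 2.** Let $a(t)$, $c(t)$, $B(t)$ and $C(t,s)$ be bounded Borel functions, and replace the constraints of Section 2 by

$$B(t)z(t)\le c(t)+\int_0^t C(t,s)z(s)\,ds,\qquad w(t)B(t)\ge a(t)+\int_t^T w(s)C(s,t)\,ds.$$

*Hypothesis:* All entries of $B$, $C$ and $c$ are everywhere non-negative. There is a $\beta>0$ such that, for every $t$, each non-zero entry of $B(t)$ is at least $\beta$ and no column of $B(t)$ is zero.

*Conclusion:* The conclusion of Theorem 1 holds.

**PROOF.** Define $\ell$ and $\ell^*$ from the new constraints. They are again bounded and adjoint, so Section 5 is unchanged. In Section 7 use the given $\beta$, and let $\gamma$ be an upper bound for the sum of the entries of $C(t,s)$ over all $t,s$. Lemma 3 and Section 8 then hold with $B(t)$ in place of $B$. The index $i$ in (2.1) may now depend on $t$, which does no harm because it is only used at that $t$. ∎
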